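# Sparse Multinomial Regression with Many Classes: The sharp sample size for debiased inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider multinomial regression with $K$ classes, $p$ predictors and $s$-sparse contrasts. Tian, Rusinek, Masurkar and Feng proved asymptotic normality of a debiased Lasso when $n\gg K^{18}s^2\log^2(Kp)\log^2(np)+K^{10}s_0^2\log^2(Kp)$. They assumed bounded linear predictors and an inverse Fisher information with $Ks_0$-sparse rows of bounded norm. We construct an estimator, computed by convex programming, that needs neither assumption and is asymptotically normal as soon as $n\gg Ks^2\log^2(Kp)$. Its confidence intervals are asymptotically no longer than those based on the full Fisher information. When $s\ge3$ and $Ks\le p^\nu$ for some $\nu<1/2$, this sample size is also necessary, even with a known design. This determines the dependence on $K$ and proves their conjecture on adaptive inference. We also find the minimax interval length, $\sqrt{K/n}+Ks\log p/n$, and close the gap between their upper and lower bounds for estimation.

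## 1 Introduction

The Lasso [1] estimates a sparse regression vector from far fewer observations than predictors, but its bias prevents direct use in tests and confidence intervals. Debiasing [2–4] solves this problem for linear models when $n\gg s^2\log^2p$. With unknown design covariance, that order cannot be improved [5]. For a categorical response, the number of classes is a further dimension of the problem, and its effect on inference is much less well understood.

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)\in\mathbb R^p\times\{1,\dots,K\}$, where $K\ge2$ and

$$
\mathbb P(Y=k\mid X=x)=\pi_k(x)=\frac{\exp(\beta_k^\top x)}{\sum_{l=1}^K\exp(\beta_l^\top x)},\qquad \beta_K=0,\qquad \|\beta_k\|_0\le s. \tag{1}
$$

Tian et al. [6] extended the debiased Lasso to this model. Their main inference result, Theorem 4, gives asymptotic normality of each coordinate when

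$$
n\gg K^{18}s^2\log^2(Kp)\log^2(np)+K^{10}s_0^2\log^2(Kp). \tag{2}
$$

It assumes that the linear predictors $\beta_k^\top x_i$ are almost surely bounded. It also assumes that each row of the inverse Fisher information $\Theta$ has at most $Ks_0$ nonzero entries and bounded Euclidean norm. They left open the optimal dependence on $K$. They also conjectured that, for fixed $K$, adaptive inference requires $n\gg s^2\log^2p$.

We answer both questions. For a different debiased estimator, the assumptions on $\Theta$ and on the linear predictors can be dropped, and (2) can be replaced by

$$
n\gg Ks^2\log^2(Kp). \tag{3}
$$

In the sparse high-dimensional regime, no procedure works under a weaker condition. Thus the relevant sample size is the number $n/K$ of observations per class, as suggested heuristically for estimation in [6].

### 1.1 Related works

The appendix of [6] relaxes the extra assumptions at a price. One variant removes the sparsity of $\Theta$ but needs at least $n\gg K^{11}s^3\log^2p$. Another removes the boundedness of the linear predictors but needs at least $n\gg K^{20}s^2s_0^2\log^2(Kp)$. For estimation, the upper bound $K^{5/2}\sqrt{s\log(Kp)/n}$ of [6] exceeds their lower bound by a factor $K^{3/2}$, and it remains the benchmark in recent work on distributed softmax regression [7]. Sparse multinomial classifiers are studied in [8, 9]. Tan and Bellec [10] test null covariates with the unpenalized likelihood when $p$ is proportional to $n$. We know of no earlier sharp sample size condition for inference in (1) with growing $K$.

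For binary responses, Guo et al. [11] and Cai, Guo and Ma [12] avoid sparsity of the inverse Hessian when $s\ll\sqrt n/(\log p\log n)$; see the survey [13]. A lower bound on interval length, sharp up to a logarithmic factor, is also given in [12]. Our contribution concerns the dependence on $K$.

Our construction uses several existing ideas.

- Fitting each class separately against a reference class is due to Begg and Gray [14]. Our analysis of these fits follows the restricted strong convexity method [15].
- Minimizing variance under approximate balance constraints comes from [2, 4]. Versions with one free weight per observation appear in [16, 17].
- Dividing residuals by fitted variances removes the initial estimator from the balance constraints. This is the linearization of [11, 18]. We combine it with cross-fitting [19].
- The lower bound uses a prior on random supports, as in [5], and the classical fact that omitting an independent covariate changes a logistic coefficient [20].

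The main new step is Lemma 2. It shows that the efficient score for a contrast between two classes gives each remaining class a weight of order at most $1/K$. The errors in the $K-2$ nuisance vectors are therefore averaged instead of added. The lower bound perturbs all classes simultaneously while keeping the class probabilities given the target covariate exactly fixed.

### 1.2 An example: The cost of discarding the other classes

One could keep only the observations in the two classes being compared and apply a binary method. This loses information.

Let $p=1$ and let $X$ be uniform on $\{-1,1\}$. Take $\beta_1=2\tau$, $\beta_2=\dots=\beta_{K-1}=\tau$ and $\beta_K=0$, and put $Z=K-2+2\cosh\tau$. Then $\pi_1=e^{\tau X}/Z$, $\pi_K=e^{-\tau X}/Z$, and every other probability is $1/Z$.

The inverse information for $\beta_1$ in the two-class likelihood is $2Z\cosh\tau$. The full $K\times K$ information matrix has eigenvector $(1,0,\dots,0,-1)$ with eigenvalue $\{(K-2)\cosh\tau+2\}/Z^2$. The ratio of the two-class variance to the full-likelihood variance is therefore

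$$
\frac{(K-2)\cosh^2\tau+2\cosh\tau}{K-2+2\cosh\tau}\ \longrightarrow\ \cosh^2\tau\qquad(K\to\infty).
$$

The limit is about $2.4$ at $\tau=1$ and grows exponentially in $\tau$. Our estimator avoids this loss without requiring more observations than (3).

### 1.3 Organization of this paper

Section 2 treats estimation, inference and lower bounds, in that order. Section 3 discusses limitations and open problems. The appendix contains all proofs.

### 1.4 Notations

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $e_j$ for a standard basis vector, and $\Phi$ for the standard normal distribution function. For a random variable, $\|Z\|_{L^r}=(\mathbb E|Z|^r)^{1/r}$. For an index set $I$, $\|v\|_{I,r}=(|I|^{-1}\sum_{i\in I}|v_i|^r)^{1/r}$. We abbreviate $\pi_{ik}=\pi_k(x_i)$ and $s_k=\max(1,\|\beta_k\|_0)$. The relation $a_n\gg b_n$ means $b_n/a_n\to0$.

Positive constants $c,C$ may change between occurrences. They depend only on the constants in the assumptions and on the tuning constants, never on $n,p,s,K$. The constant $C_r$ may also depend on $r$.

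## 2 Methods and theories

### 2.1 Estimation

Given $Y\in\{k,K\}$, model (1) is a binary logistic model with coefficient $\beta_k$. Let $\mathcal D_k=\{i:y_i\in\{k,K\}\}$ and $\psi(t)=\log(1+e^t)$. For $k<K$, define

$$
\widehat\beta_k\in\operatorname*{arg\,min}_{v\in\mathbb R^p}\ \frac1{|\mathcal D_k|}\sum_{i\in\mathcal D_k}\big\{\psi(v^\top x_i)-\mathbf 1(y_i=k)\,v^\top x_i\big\}+\lambda\|v\|_1. \tag{4}
$$

Set $\widehat\beta_K=0$, and set $\widehat\beta_k=0$ if $\mathcal D_k$ is empty. All our upper bounds use only the next two assumptions, which are implied by Assumptions 1 and 2 of [6].

**Assumption 1.** For every unit vector $v$, $\mathbb E\exp\{(v^\top X)^2/\sigma^2\}\le2$ and $\mathbb E(v^\top X)^2\ge\kappa>0$.

**Assumption 2.** For every $k$, $\|\beta_k\|_0\le s$ and $\|\beta_k\|_2\le B$, where $1\le s\le p$.

Let $\mathcal P(s)$ be the set of laws (1) that satisfy these assumptions with given $\sigma,\kappa,B$.

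**Theorem 1 (Upper bound of the error in each class).** Let $L\ge\log(Kp)$ and $\lambda=A\sqrt{KL/n}$, where $A$ is a sufficiently large constant. Suppose Assumptions 1 and 2 hold and $n\ge CKsL$. With probability at least $1-3e^{-L}$, simultaneously for all $k$,

$$
\|\widehat\beta_k-\beta_k\|_2\le C\sqrt{\frac{Ks_kL}{n}},\qquad \|\widehat\beta_k-\beta_k\|_1\le Cs_k\sqrt{\frac{KL}{n}}.
$$

**Remark 1.** With $L=\log(Kp)$, the stacked vector has $\ell_2$ error at most $CK\sqrt{s\log(Kp)/n}$ and $\ell_1$ error at most $CK^{3/2}s\sqrt{\log(Kp)/n}$. Both match the lower bounds in Theorem 2 of [6]. Their upper bounds have factors $K^{5/2}$ and $K^3$ and require $n\ge CK^5s\log(Kp)$.

### 2.2 Statistical inference

Fix distinct classes $a,b$ and a coordinate $j$. The target is

$$
\theta=\beta_{a,j}-\beta_{b,j}=\sum_{k=1}^K\xi_k^\top\beta_k,\qquad \xi_a=e_j,\quad \xi_b=-e_j,\quad \xi_k=0\ \text{otherwise}.
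$$

The choice $b=K$ gives the coefficients studied in [6]. Let $H$ be the matrix with blocks

$$
H_{kl}=\mathbb E\big[\pi_k(X)\{\mathbf 1(k=l)-\pi_l(X)\}XX^\top\big],\qquad 1\le k,l\le K.
$$

Deleting the last block row and column gives the Fisher information $\Sigma$. Put $\Theta=\Sigma^{-1}$, and let $\xi_-$ consist of the first $K-1$ blocks of $\xi$. The full-likelihood variance is $V=\xi_-^\top\Theta\xi_-$.

To motivate the estimator, let $\widehat\pi_{ik}$ be the probabilities fitted from an independent initial estimate $\widehat\beta$. Take weights with $\sum_kw_{ik}=0$. The conditional mean of $w_{i,y_i}/\widehat\pi_{i,y_i}$ is $\sum_kw_{ik}\pi_{ik}/\widehat\pi_{ik}$. To first order this equals $-\sum_kw_{ik}x_i^\top(\widehat\beta_k-\beta_k)$, because the zero sum cancels the softmax normalizer. Averaging over $i$ then corrects the initial error, provided the average of $w_{ik}x_i$ is close to $\xi_k$ for every $k$.

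From now on, let $L=\log(np)$ and define the class tolerances

$$
\omega_a=\omega_b=1,\qquad \omega_k=1/K\quad\text{for }k\notin\{a,b\}.
$$

They satisfy $\sum_k\omega_k\le3$. Assume $n=2N\ge4$, discarding one observation if necessary. For a set $I$ of $N$ indices, let $\mathcal W_I$ be the set of arrays $(w_{ik})_{i\in I,\,k\le K}$ such that, for all $i$ and $k$,

$$
\sum_{l=1}^Kw_{il}=0,\qquad \Big\|\frac1N\sum_{i\in I}w_{ik}x_i-\xi_k\Big\|_\infty\le M\omega_k\sqrt{\frac Ln},\qquad \|w_{\cdot k}\|_{I,4}\le M\omega_k. \tag{5}
$$

This set is compact and convex, and it depends only on the covariates.

**Algorithm 1 (Confidence interval for $\theta$).**

*Input:* the data, the indices $a,b,j$, tuning constants $A,M$, and a level $\alpha$.

1. Split the indices into two fixed halves $I_1,I_2$. Carry out steps 2–4 for each $I\in\{I_1,I_2\}$.
2. Compute (4) on the other half, with $\lambda=A\sqrt{KL/N}$. Let $\widehat\pi_{ik}$, $i\in I$, be the probabilities (1) evaluated at $\widehat\beta$.
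3. Let $\widehat w$ minimize $N^{-1}\sum_{i\in I}\sum_kw_{ik}^2/\widehat\pi_{ik}$ over $\mathcal W_I$, and let $\widehat V_I$ be the minimum.
4. Set $\widehat\theta_I=\widehat\beta_{a,j}-\widehat\beta_{b,j}+N^{-1}\sum_{i\in I}\widehat w_{i,y_i}/\widehat\pi_{i,y_i}$.
5. Set $\widehat\theta=(\widehat\theta_{I_1}+\widehat\theta_{I_2})/2$ and $\widehat V=(\widehat V_{I_1}+\widehat V_{I_2})/2$. If either program is infeasible, set $(\widehat\theta,\widehat V)=(0,K)$.

*Output:* the interval $\widehat\theta\pm\Phi^{-1}(1-\alpha/2)\sqrt{\widehat V/n}$.

The algorithm does not use $s$. Our main result is stated in terms of

$$
s_\star=s_a+s_b+\frac1K\sum_ks_k\le3s,\qquad \delta=s_\star L\sqrt{\frac Kn},\qquad \varepsilon=L\sqrt{\frac{Ks}{n}}.
$$

**Theorem 2 (Normal approximation and variance).** Suppose Assumptions 1 and 2 hold, $A$ and $M$ are sufficiently large constants, and $\varepsilon\le c$. Then $cK\le V\le CK$, and the following hold.

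(i) The studentized estimator satisfies

$$
\sup_{z\in\mathbb R}\bigg|\mathbb P\bigg(\frac{\sqrt n(\widehat\theta-\theta)}{\sqrt{\widehat V}}\le z\bigg)-\Phi(z)\bigg|\le C(\delta+\varepsilon^{2/3}).
$$

(ii) Let $s_\Theta=\|\Theta\xi_-\|_0$. With probability at least $1-C/n$, we have $\widehat V\ge cK$ and

$$
1-C\Big(\varepsilon+n^{-1/4}+\sqrt{s_\Theta L/n}\Big)\le\frac{\widehat V}{V}\le1+C(\varepsilon+n^{-1/4}).
$$

(iii) For every $z>0$,

$$
\mathbb P\Big(|\widehat\theta-\theta|>z\sqrt{K/n}+CKs_\star L/n\Big)\le C/z^2+C/n.
$$

In particular, if $n\gg Ks^2\log^2(Kp)$, then $\sqrt n(\widehat\theta-\theta)/\sqrt{\widehat V}$ converges in distribution to $N(0,1)$, and $\widehat V\le(1+o(1))V$ with probability tending to one. Both statements are uniform over $\mathcal P(s)$ and over $a,b,j$.

**Remark 2.** Every diagonal entry of $\Theta$ is of order $K$. The bound on the row norms of $\Theta$ in Assumption 3 of [6] therefore forces $K$ to stay bounded, whereas (3) allows $K$ to be nearly as large as $n$. Under the conditions of their Theorem 4, part (ii) gives $\widehat V/V\to1$ in probability, so the two intervals have the same asymptotic length. For dense $\Theta$ we claim only the upper bound on $\widehat V/V$. In that case the attainable variance can be smaller than the inverse information, as is known for linear models [21].

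**Remark 3.** Square-root sparsity is needed only for the two classes being compared and for the average class. Part (i) gives normality whenever $s_\star\ll\sqrt{n/K}/L$ and $s\ll n/(KL^2)$.

### 2.3 Lower bounds and the sharp threshold

Let $\theta=\beta_{1,1}$, and let $\mathcal B(s)$ be the set of coefficients that satisfy Assumption 2 with $B=1$. Let $\beta^0$ have $\beta^0_{1,1}=1/2$ and all other entries zero.

**Theorem 3 (Lower bound for one coefficient).** Fix $\nu,\alpha\in(0,1/2)$. Suppose $n\ge K\ge2$, $s\ge3$, $Ks\le p^\nu$ and $p\ge p_0(\nu,\alpha)$. Put

$$
r_n=\min\Big\{1,\ \sqrt{\frac Kn}+\frac{Ks\log p}{n}\Big\}.
$$

There is a law of $X$, depending only on $p$ and $K$, that has mean zero and identity covariance and satisfies Assumption 1 with $\sigma=3$, $\kappa=1$. For this law, the following hold with $c=c(\nu,\alpha)>0$.

(i) Every estimator $\widetilde\theta$ satisfies $\sup_{\beta\in\mathcal B(s)}\mathbb P_\beta(|\widetilde\theta-\theta|\ge cr_n)\ge1/4$.

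(ii) Every interval with coverage at least $1-\alpha$ throughout $\mathcal B(s)$ has length at least $cr_n$ with $\mathbb P_{\beta^0}$-probability at least $1/2-\alpha$.

Part (ii) applies at a parameter with one nonzero entry. An interval that is valid over $\mathcal B(s)$ therefore cannot adapt to smaller sparsity once the second term of $r_n$ dominates.

Along a sequence of $(n,p,K,s)$, say that *Gaussian inference is possible* if there are statistics $\widetilde\theta$ and $\widetilde V>0$ and a constant $C_0$ such that, uniformly over $\mathcal P(s)$,

$$
\mathbb P(\widetilde V\le C_0K)\to1,\qquad \frac{\sqrt n(\widetilde\theta-\theta)}{\sqrt{\widetilde V}}\xrightarrow{d}N(0,1).
$$

**Theorem 4 (Sharp threshold and minimax length).** Fix $\sigma\ge3$, $\kappa\le1$, $B\ge1$ and $\nu,\alpha\in(0,1/2)$. Suppose $p\to\infty$, $n\ge K$, $s\ge3$ and $Ks\le p^\nu$.

(i) Gaussian inference is possible if and only if $n\gg Ks^2\log^2(Kp)$.

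(ii) If $n\ge CKs\log^2(np)$, the minimax expected length of $(1-\alpha)$-confidence intervals over $\mathcal P(s)$ is of order $\sqrt{K/n}+Ks\log p/n$.

**Remark 4.** For fixed $K$, Theorems 3 and 4 prove the conjecture stated after Theorem 4 of [6], in the polynomial sparsity range also used in [5]. The obstruction differs from that in linear regression, where knowing the design covariance restores the parametric rate [5]. Here it comes from the curvature of the softmax map, and it persists for the known design of Theorem 3.

## 3 Discussion

Inference on a multinomial contrast, with intervals as short as those of the full likelihood, is possible once the number of observations per class is much larger than $s^2\log^2(Kp)$. In the range of Theorem 4, the powers of $K$, $s$ and the logarithm are all optimal.

These results concern Algorithm 1. We do not claim that the nodewise estimator of [6] attains the same threshold. The pairwise fits need a correctly specified model, so the misspecification theorem of [6] is not extended. The constants $A$ and $M$ must be large relative to $\sigma,\kappa,B$, and we have not studied their practical choice or the numerical performance of the method.

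Two questions remain open. Assumptions 1 and 2 make every class frequency of order $1/K$, and strongly unbalanced classes would need different tolerances in (5). Also, Theorem 3 uses one particular design, and other known designs may allow weaker sample size conditions.

## Appendix A: Proofs

We use the Chernoff, Bernstein, bounded differences, symmetrization and contraction inequalities in their standard forms [22]. We also use the following consequence of Markov's inequality for fourth moments. If $Z_i$, $i\in I$, are $N=n/2$ independent copies of $Z$, and $\|Z\|_{L^4}\le v$, then

$$
\mathbb P\Big(\Big|\frac1N\sum_{i\in I}Z_i-\mathbb EZ\Big|>tv\Big)\le\frac{C}{n^2t^4}. \tag{6}
$$

Applying this to $|Z|^r$, for $r\ge1$, gives

$$
\|Z\|_{L^{4r}}\le v\quad\Longrightarrow\quad\mathbb P\big(\|(Z_i)\|_{I,r}>2v\big)\le C/n^2. \tag{7}
$$

### A.1 Lemmas and their proofs

Assumptions 1 and 2 are in force in Lemmas 1–3.

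**Lemma 1.** (i) For every $r\ge1$ and every $k$, $\|K\pi_k(X)\|_{L^r}+\|\{K\pi_k(X)\}^{-1}\|_{L^r}\le C_r$.

(ii) If $W>0$ and $\|W^{-1}\|_{L^2}\le C$, then $\mathbb E[W(v^\top X)^2]\ge c\|v\|_2^2$ for all $v$.

For $u=(u_1,\dots,u_K)\in(\mathbb R^p)^K$, write $\bar u(x)=\sum_l\pi_l(x)u_l^\top x$.

**Lemma 2.** The matrix $\Sigma$ is invertible and $cK\le V\le CK$. There is a vector $u$ with

$$
Hu=\xi,\qquad \|u_k\|_2\le CK\omega_k\ \text{ for all }k,\qquad (u_k-u_K)_{k<K}=\Theta\xi_-.
$$

The functions $w_k^\circ(x)=\pi_k(x)\{u_k^\top x-\bar u(x)\}$ satisfy

$$
\sum_kw_k^\circ=0,\qquad \mathbb E[w_k^\circ(X)X]=\xi_k,\qquad \mathbb E\sum_k\frac{w_k^\circ(X)^2}{\pi_k(X)}=V,\qquad \|w_k^\circ(X)\|_{L^r}\le C_r\omega_k.
$$

For arrays indexed by a half $I$, put

$$
\langle w,w'\rangle_I=\frac1N\sum_{i\in I}\sum_k\frac{w_{ik}w'_{ik}}{\pi_{ik}},\qquad Q_I(w)=\langle w,w\rangle_I,\qquad w^\circ_{ik}=w_k^\circ(x_i).
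$$

**Lemma 3.** Let $M$ be sufficiently large and $\varepsilon\le c$. There is an event $\mathcal E_I$, determined by $(x_i)_{i\in I}$ and of probability at least $1-C/n$, on which:

(i) $w^\circ\in\mathcal W_I$ and $|Q_I(w^\circ)/V-1|\le n^{-1/4}$;

(ii) every $w\in\mathcal W_I$ satisfies $Q_I(w)\ge cK$ and $N^{-1}\sum_{i\in I}\sum_k|w_{ik}|^3/\pi_{ik}^2\le CK^2$.

**Lemma 4.** Let $\mathcal W$ be a nonempty closed convex subset of a Euclidean space. Let $D$ be self-adjoint with $\|D-\mathrm{Id}\|\le\eta\le1/2$. Let $w^*$ and $\widehat w$ minimize $\|w\|^2$ and $\langle w,Dw\rangle$ over $\mathcal W$, respectively. Then

$$
\|D\widehat w-w^*\|\le4\eta\|w^*\|,\qquad \big|\langle\widehat w,D\widehat w\rangle-\|w^*\|^2\big|\le\eta\|w^*\|^2.
$$

**Lemma 5.** Let $s\ge3$ and $Ks\le\sqrt p$. There is a design with the properties stated in Theorem 3, and there are absolute constants $t_0,C>0$, such that the following holds. Write $P_0$ for the law of the sample under $\beta^0$. For every $0<t\le t_0$, there are two priors on $\{\beta\in\mathcal B(s):\beta_{1,1}=1/2+t\}$ whose mixture laws $\bar P_1,\bar P_2$ satisfy

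$$
1+\chi^2(\bar P_1,P_0)\le\exp\Big\{\frac{CK^2s^2}{p}\exp\Big(\frac{Cnt}{Ks}\Big)\Big\},\qquad 1+\chi^2(\bar P_2,P_0)\le\exp\Big(\frac{Cnt^2}{K}\Big).
$$

**Proof of Lemma 1.** Assumption 1 gives $\|v^\top X\|_{L^r}\le C\sqrt r\|v\|_2$ and $\mathbb Ee^{v^\top X}\le2e^{\sigma^2\|v\|_2^2/4}$. Let $\bar\beta=K^{-1}\sum_l\beta_l$. By the arithmetic–geometric mean inequality and by (1),

$$
K\pi_k(x)\le e^{(\beta_k-\bar\beta)^\top x},\qquad \frac1{K\pi_k(x)}=\frac1K\sum_le^{(\beta_l-\beta_k)^\top x}.
$$

All vectors in the exponents have norm at most $2B$, so Minkowski's inequality proves (i). For a unit vector $v$, two applications of Cauchy–Schwarz give

$$
\kappa^2\le\mathbb E[W(v^\top X)^2]\;\|W^{-1}\|_{L^2}\,\|v^\top X\|_{L^4}^2,
$$

which proves (ii). ∎

**Proof of Lemma 2.** For any $u$,

$$
u^\top Hu=\mathbb E\sum_k\pi_k\{u_k^\top X-\bar u(X)\}^2=\frac12\sum_{k,l}\mathbb E\big[\pi_k\pi_l\{(u_k-u_l)^\top X\}^2\big].
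$$

Apply Lemma 1(ii) with $W=K^2\pi_k\pi_l$ for a lower bound, and Hölder's inequality for an upper bound. Each expectation on the right then lies between two constant multiples of $K^{-2}\|u_k-u_l\|_2^2$.

Hence the kernel of $H$ consists of the vectors with equal blocks, and $\Sigma$ is invertible. The range of $H$ is $\mathcal Z=\{u:\sum_ku_k=0\}$. On $\mathcal Z$ we have $\frac12\sum_{k,l}\|u_k-u_l\|_2^2=K\|u\|_2^2$, so

$$
\text{the eigenvalues of }H\text{ on }\mathcal Z\text{ lie in }[c/K,\,C/K]. \tag{8}
$$

The vector $\xi$ belongs to $\mathcal Z$ and has squared norm 2. If $Hu=\xi$, subtracting $u_K$ from every block gives $(u_k-u_K)_{k<K}=\Theta\xi_-$. Thus $V=\xi^\top u=u^\top Hu$, and (8) gives $cK\le V\le CK$.

We now construct a solution with the required block norms. Write $H=\Gamma-R$, where $\Gamma$ is block diagonal with blocks $\Gamma_k=\mathbb E[\pi_kXX^\top]$, and $(Ru)_k=\mathbb E[\pi_k\bar u(X)X]$. Lemma 1 and Hölder's inequality give, for every $u$,

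$$
\|\Gamma_k^{-1}\|_{\rm op}\le CK,\qquad \|\bar u(X)\|_{L^r}\le\frac{C_r}K\sum_l\|u_l\|_2,\qquad \|(Ru)_k\|_2\le\frac C{K^2}\sum_l\|u_l\|_2. \tag{9}
$$

Let $u^0=\Gamma^{-1}\xi$. It has two nonzero blocks, so $\sum_l\|u^0_l\|_2\le CK$. The residual $\xi-Hu^0=Ru^0$ lies in $\mathcal Z$, and by (9) its norm is at most $C/\sqrt K$. By (8), there is $u^1\in\mathcal Z$ with $Hu^1=Ru^0$ and $\|u^1\|_2\le C\sqrt K$.

Set $u=u^0+u^1$. Then $Hu=\xi$, and Cauchy–Schwarz gives $\sum_l\|u_l\|_2\le CK$. Since $u_k=\Gamma_k^{-1}\{\xi_k+(Ru)_k\}$, a second use of (9) yields

$$
\|u_k\|_2\le CK\big(\|\xi_k\|_2+1/K\big)\le CK\omega_k.
$$

It follows that

$$
\|w_k^\circ\|_{L^r}\le\|\pi_k\|_{L^{2r}}\big(\|u_k^\top X\|_{L^{2r}}+\|\bar u\|_{L^{2r}}\big)\le C_r(\omega_k+1/K)\le C_r\omega_k.
$$

The three identities follow from the definition of $\bar u$, from $Hu=\xi$, and from $u^\top Hu=V$. ∎

**Proof of Lemma 3.** The condition $\varepsilon\le c$ ensures $K\le n$, $L^2\le n$ and $M\sqrt{L/n}\le1/2$.

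By (7), Lemmas 1 and 2, and a union bound over $k$, the following hold for all $k$ with probability at least $1-C/n$:

$$
\|w^\circ_{\cdot k}\|_{I,4}\le C\omega_k,\qquad \|1/\pi_{\cdot k}\|_{I,8}\le CK,\qquad \frac1N\sum_{i\in I}\pi_{ia}x_{ij}^2\le\frac CK. \tag{10}
$$

For the balance constraint, put $W_k=w_k^\circ(X)/\omega_k$ and $\widetilde W_k=W_k\mathbf 1(|W_k|\le n^{1/4})$. Since $\mathbb E|W_k|^{12}\le C$, truncation changes no sample value, except with probability $CnKn^{-3}\le C/n$. For each coordinate $j'$, it changes $\mathbb E[W_kX_{j'}]$ by at most $n^{-1/2}\mathbb E[|W_k|^3|X_{j'}|]\le Cn^{-1/2}$. For integers $r\ge2$,

$$
\mathbb E|\widetilde W_kX_{j'}|^r\le n^{(r-2)/4}\|W_k\|_{L^4}^2\|X_{j'}\|_{L^{2r}}^r\le r!\,C^rn^{(r-2)/4}.
$$

By Bernstein's inequality, except with probability $2e^{-2L}$, the sample mean of $\widetilde W_kX_{j'}$ differs from its expectation by at most

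$$
C\big(\sqrt{L/n}+n^{1/4}L/n\big)\le C\sqrt{L/n}.
$$

Take a union bound over the $Kp\le e^L$ pairs $(k,j')$. None of these constants depends on $M$, so $w^\circ\in\mathcal W_I$ when $M$ is large.

Next,

$$
\Big\|\sum_k\frac{(w_k^\circ)^2}{\pi_k}\Big\|_{L^4}\le\sum_k\|w_k^\circ\|_{L^{16}}^2\|1/\pi_k\|_{L^8}\le CK\le CV.
$$

Applying (6) with $t$ of order $n^{-1/4}$ completes (i).

For (ii), let $w\in\mathcal W_I$. By (5), Cauchy–Schwarz and (10),

$$
\frac14\le\Big(\frac1N\sum_{i\in I}w_{ia}x_{ij}\Big)^2\le Q_I(w)\cdot\frac CK.
$$

Finally, Hölder's inequality bounds the third-moment sum by

$$
\sum_k\|w_{\cdot k}\|_{I,4}^3\,\|1/\pi_{\cdot k}\|_{I,8}^2\le CK^2\sum_k\omega_k^3\le CK^2.\qquad\blacksquare
$$

**Proof of Lemma 4.** Let $v=\widehat w-w^*$. The optimality conditions give $\langle w^*,v\rangle\ge0$ and $\langle D\widehat w,v\rangle\le0$. Hence

$$
(1-\eta)\|v\|^2\le\langle Dv,v\rangle\le\langle(\mathrm{Id}-D)w^*,v\rangle\le\eta\|w^*\|\|v\|.
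$$

So $\|v\|\le2\eta\|w^*\|$, and $\|D\widehat w-w^*\|\le\|Dv\|+\eta\|w^*\|\le4\eta\|w^*\|$. For the second claim, minimize each term of $(1-\eta)\|w\|^2\le\langle w,Dw\rangle\le(1+\eta)\|w\|^2$ over $\mathcal W$. ∎

**Proof of Lemma 5.** All constants in this proof are absolute.

*Step 1: The design.* Let $p'=\lfloor(p-1)/K\rfloor\ge p/(2K)$ and $h=\lfloor(s-1)/2\rfloor\ge s/4$. Then $h\le p'$. Choose disjoint sets $\Lambda_1,\dots,\Lambda_K\subset\{2,\dots,p\}$ of size $p'$. Put $J_{-1}=\{1\}$ and $J_1=\{2,\dots,K\}$.

Let $S$ be a uniform sign and let $U_2,\dots,U_p$ be standard normal, all independent. Define

$$
X_1=S,\qquad X_j=\sqrt2\,\mathbf 1(k\in J_S)\,U_j\quad(j\in\Lambda_k),
$$

and put $X_j=U_j$ for the remaining coordinates. Then $\mathbb EX=0$ and $\mathbb EXX^\top$ is the identity. Conditioning on $S$ gives $\mathbb Ee^{v^\top X}\le e^{\|v\|_2^2}$. For unit $v$, this implies $\mathbb Ee^{(v^\top X)^2/9}\le(1-4/9)^{-1/2}<2$.

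*Step 2: Matching the class probabilities given $S$.* Let $q=(q_1,\dots,q_K)$ be the softmax map on $\mathbb R^K$, and let $G$ be a standard normal vector in $\mathbb R^K$. For $z=\pm1$, $\vartheta\in[1/2,1]$ and $\gamma\in[0,1]$, put

$$
\eta_k=z\vartheta\,\mathbf 1(k=1)+\sqrt\gamma\,G_k\mathbf 1(k\in J_z),\qquad f_z(\vartheta,\gamma)=\mathbb Eq_1(\eta).
$$

Since $q_k(\eta)\le K^{-1}\exp(\eta_k-K^{-1}\sum_l\eta_l)$,

$$
\mathbb Eq_k(\eta)^2\le C/K^2. \tag{11}
$$

Let $\mathcal A_z=\sum_{l\in J_z}\partial_l^2$. The heat equation gives $\partial_\gamma^rf_z=2^{-r}\mathbb E[(\mathcal A_z^rq_1)(\eta)]$.

For a monomial $\mu=q_{k_1}\cdots q_{k_d}$, we have $\partial_l\mu=\mu\cdot(\#\{i:k_i=l\}-dq_l)$. The terms on the right have degree at most $d+1$, and their absolute values, summed over $l$, total $2d\mu$. By induction,

$$
\sum_{l_1,\dots,l_r}|\partial_{l_1}\cdots\partial_{l_r}q_1|\le2^rr!\,q_1.
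$$

Together with (11), this shows $|\partial_\gamma^2f_z|\le C/K$.

At $\gamma=0$, the probabilities $q_2,\dots,q_K$ are equal, $q_1\ge c/K$ and $1-q_1\ge c$. Direct differentiation gives

$$
\mathcal A_{-1}q_1=q_1(1-q_1)(1-2q_1),\qquad \mathcal A_1q_1=-q_1(1-q_1)(1-2q_2).
$$

We have $q_1\le(1+e^{1/2})^{-1}<1/2$ when $z=-1$, and the same bound for $q_2$ when $z=1$. Therefore $z\,\partial_\gamma f_z(\vartheta,0)\le-c/K$ in both cases.

Define $\varphi_z(\gamma)=z\{f_z(1/2+t,\gamma)-f_z(1/2,0)\}$. Then $0\le\varphi_z(0)\le Ct/K$, and Taylor's theorem gives

$$
\varphi_z(\gamma)\le(Ct-c\gamma+C\gamma^2)/K.
$$

If $t_0$ is small, the intermediate value theorem provides $\gamma_z\in[0,Ct]$ with

$$
f_z(1/2+t,\gamma_z)=f_z(1/2,0),\qquad z=\pm1. \tag{12}
$$

*Step 3: The first prior.* Draw independent uniform subsets $T_k\subset\Lambda_k$ of size $h$. For $k\in J_z$, let $v_k=\sqrt{\gamma_z/(2h)}\,\mathbf 1_{T_k}$. Set

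$$
\beta_k=(1/2+t)\mathbf 1(k=1)\,e_1+v_k-v_K.
$$

Then $\beta_K=0$, $\|\beta_k\|_0\le2h+1\le s$, and $\|\beta_k\|_2^2\le(1/2+t)^2+Ct\le1$ for small $t_0$.

The common term $-v_K^\top X$ does not affect the softmax. Given $S=z$, the class probabilities $\pi_k^T(X)$ therefore equal $q_k(\eta)$ with $\vartheta=1/2+t$, $\gamma=\gamma_z$ and $G_k=h^{-1/2}\sum_{j\in T_k}U_j$.

Let $\pi_k^0(S)\ge c/K$ be the class probabilities under $\beta^0$. By (12) for class 1, and by exchangeability for the other classes,

$$
\mathbb E[\pi_k^T(X)\mid S]=\pi_k^0(S)\qquad\text{for every }k\text{ and }T. \tag{13}
$$

*Step 4: The second moment.* Fix two draws $T,T'$. The corresponding Gaussian pairs $(G_l,G_l')$ are independent over $l$, with correlations $\varrho_l=|T_l\cap T_l'|/h\in[0,1]$.

If a smooth bounded function $F$ with bounded gradient has orthonormal Hermite coefficients $c_{\mathbf m}$, then

$$
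\operatorname{Cov}\{F(G),F(G')\}=\sum_{\mathbf m\ne0}c_{\mathbf m}^2\prod_l\varrho_l^{m_l}\le\sum_l\varrho_l\sum_{\mathbf m}m_lc_{\mathbf m}^2=\sum_l\varrho_l\,\mathbb E\{\partial_lF(G)\}^2.
$$

Apply this to each $q_k(\eta)$. We have $\sum_k(\partial_lq_k)^2\le2q_l^2$ and $\gamma_z\le Ct$. Using (11) and (13), we obtain

$$
\mathbb E\sum_k\frac{\pi_k^T\pi_k^{T'}}{\pi_k^0}=1+\mathbb E\sum_k\frac{\operatorname{Cov}(\pi_k^T,\pi_k^{T'}\mid S)}{\pi_k^0}\le1+\frac{Ct}K\sum_l\varrho_l.
$$

The quantity $1+\chi^2(\bar P_1,P_0)$ is the average, over independent $T,T'$, of the $n$th power of the left side.

By Theorem 4 of [23], the moment generating function of $|T_l\cap T_l'|$ is at most that of a $\mathrm{Binomial}(h,h/p')$ variable. With $\tau=Cnt/(Kh)$, independence over $l$ gives

$$
1+\chi^2(\bar P_1,P_0)\le\Big(1+\frac h{p'}e^\tau\Big)^{hK}\le\exp\Big(\frac{Kh^2}{p'}e^\tau\Big).
$$

This is the first bound.

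*Step 5: The second prior.* Take the point mass obtained from $\beta^0$ by changing $\beta_{1,1}$ to $1/2+t$. This changes $\pi_1$ by at most $Ct/K$ and each other probability by at most $Ct/K^2$. The $\chi^2$ divergence for one observation is therefore at most $Ct^2/K$. Taking the $n$-fold product proves the second bound. ∎

### A.2 Proofs of theorems

**Proof of Theorem 1.** Fix $k<K$ and let $\mu=\mathbb E(\pi_k+\pi_K)$. Lemma 1 and Jensen's inequality give $c/K\le\mu\le C/K$. By Chernoff's bound, $n_k=|\mathcal D_k|\ge n\mu/2$, except with probability $e^{-n\mu/8}\le e^{-2L}$. Condition on such a set $\mathcal D_k$.

The retained observations are i.i.d. and follow a binary logistic model with coefficient $\beta_k$. Their covariates have density $(\pi_k+\pi_K)/\mu$ with respect to the law of $X$. Write $\mathbb E_k$ for expectation under this law. The density has bounded $L^2$ norm, so for unit $v$, Cauchy–Schwarz gives

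$$
\mathbb E_k\exp\{(v^\top X)^2/(2\sigma^2)\}\le C.
$$

Thus the retained covariates are sub-Gaussian with a constant independent of $K$.

Let $\mathcal L$ be the unpenalized loss in (4). Each coordinate of $\nabla\mathcal L(\beta_k)$ is an average of centered sub-Gaussian variables. For large $A$, except with probability $e^{-2L}$,

$$
\|\nabla\mathcal L(\beta_k)\|_\infty\le C\sqrt{L/n_k}\le\lambda/2. \tag{14}
$$

Next we bound the curvature. Apply Lemma 1(ii) with $W^{-1}=(K\pi_k)^{-1}+(K\pi_K)^{-1}$. For some constant $c_0>0$ and all unit $v$,

$$
\mathbb E_k\big[\psi''(\beta_k^\top X)(v^\top X)^2\big]=\frac1\mu\,\mathbb E\Big[\frac{\pi_k\pi_K}{\pi_k+\pi_K}(v^\top X)^2\Big]\ge4c_0.
$$

Let $\phi(t)=\min(t^2,\tau^2)$. Since $t^2-\phi(t)\le t^4/\tau^2$, a large constant $\tau$ gives $\mathbb E_k[\psi''(\beta_k^\top X)\phi(v^\top X)]\ge2c_0$.

Let $\mathcal U=\{v:\|v\|_2=1,\ \|v\|_1\le4\sqrt{s_k}\}$. Consider the supremum over $\mathcal U$ of the absolute difference between this last expectation and its sample version. The function $\phi$ is $2\tau$-Lipschitz and $\psi''\le1$. By symmetrization and contraction, the mean of the supremum is at most

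$$
C\sqrt{s_k}\;\mathbb E_k\Big\|\frac1{n_k}\sum_{i\in\mathcal D_k}\epsilon_ix_i\Big\|_\infty\le C\sqrt{\frac{s_k\log(2p)}{n_k}},
$$

where the $\epsilon_i$ are independent uniform signs. By bounded differences, the supremum exceeds its mean by at most $\tau^2\sqrt{L/n_k}$, except with probability $e^{-2L}$. Since $n\ge CKsL$, it follows that

$$
\frac1{n_k}\sum_{i\in\mathcal D_k}\psi''(\beta_k^\top x_i)\,\phi(v^\top x_i)\ge c_0\qquad\text{for all }v\in\mathcal U. \tag{15}
$$

For $0<r\le1$ and all real $\eta,t$,

$$
\psi(\eta+rt)-\psi(\eta)-\psi'(\eta)rt\ge\tfrac12e^{-\tau}r^2\psi''(\eta)\phi(t). \tag{16}
$$

For $|t|\le\tau$, this follows from Taylor's theorem and $|(\log\psi'')'|\le1$. For $|t|>\tau$, it follows because the left side increases as $t$ moves away from zero.

Let $\Delta$ be $\widehat\beta_k-\beta_k$ rescaled to have norm $r=\min(1,\|\widehat\beta_k-\beta_k\|_2)$; we may assume $r>0$. By convexity, the penalized loss at $\beta_k+\Delta$ is at most its value at $\beta_k$. With $T=\operatorname{supp}(\beta_k)$, inequality (14) gives

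$$
0\le\mathcal L(\beta_k+\Delta)-\mathcal L(\beta_k)-\nabla\mathcal L(\beta_k)^\top\Delta\le\tfrac32\lambda\|\Delta_T\|_1-\tfrac12\lambda\|\Delta_{T^c}\|_1.
$$

Hence $\Delta/r\in\mathcal U$. By (15) and (16), $cr^2\le\frac32\lambda\sqrt{s_k}\,r$, so $r\le C\lambda\sqrt{s_k}<1$. Therefore $\Delta=\widehat\beta_k-\beta_k$, and both error bounds follow. The total failure probability over all $k$ is at most $3Ke^{-2L}\le3e^{-L}$. ∎

**Proof of Theorem 2.** The bounds on $V$ are in Lemma 2. In Steps 1–3, fix a half $I$. Let $\mathcal F_I$ be the $\sigma$-field generated by all covariates and the labels outside $I$. Given $\mathcal F_I$, the labels in $I$ are independent with probabilities $\pi_{ik}$.

*Step 1: Accuracy of the fitted probabilities.* Put $\Delta_k=\widehat\beta_k-\beta_k$, $\rho_k=\sqrt{Ks_kL/n}$ and $\bar\rho^2=K^{-1}\sum_k\rho_k^2$. Theorem 1 applies to the other half, because $L\ge\log(Kp)$ and $KsL/n\le\varepsilon^2$. With probability at least $1-3/n$,

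$$
\|\Delta_k\|_2\le C\rho_k,\qquad \|\Delta_k\|_1\le C\sqrt{s_k}\,\rho_k\qquad\text{for all }k. \tag{17}
$$

Condition on the other half and suppose (17) holds. For $i\in I$, let $t_{ik}=\Delta_k^\top x_i$ and $\bar t_i=\sum_l\pi_{il}|t_{il}|$. Their $L^{16}$ norms are at most $C\rho_k$ and $C\bar\rho$, the latter by Lemma 1. Sub-Gaussian tails, (7) and union bounds give, with probability at least $1-C/n$,

$$
\max_{i,k}|t_{ik}|\le C\varepsilon,\qquad \|t_{\cdot k}\|_{I,4}\le C\rho_k\ \text{ for all }k,\qquad \|\bar t\|_{I,4}\le C\bar\rho.
$$

By (1),

$$
d_{ik}:=\log\frac{\pi_{ik}}{\widehat\pi_{ik}}=g_i-t_{ik},\qquad g_i=\log\sum_l\pi_{il}e^{t_{il}}.
$$

Jensen's inequality gives $g_i\ge-\bar t_i$. Also $g_i\le\sum_l\pi_{il}(e^{t_{il}}-1)\le2\bar t_i$, since $C\varepsilon\le1$. Therefore

$$
\max_{i,k}|d_{ik}|\le C\varepsilon,\qquad \|d_{\cdot k}\|_{I,4}\le C(\rho_k+\bar\rho)\ \text{ for all }k. \tag{18}
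$$

Let $\mathcal G_I$ be the event that (17), (18) and $\mathcal E_I$ all hold. Then $\mathcal G_I\in\mathcal F_I$ and $\mathbb P(\mathcal G_I)\ge1-C/n$.

*Step 2: The conditional bias.* Work on $\mathcal G_I$, and put $\widehat\zeta_i=\widehat w_{i,y_i}/\widehat\pi_{i,y_i}$. Then $\mathbb E[\widehat\zeta_i\mid\mathcal F_I]=\sum_k\widehat w_{ik}e^{d_{ik}}$. The zero-sum constraint gives $\sum_k\widehat w_{ik}(1+d_{ik})=-\sum_k\widehat w_{ik}t_{ik}$. Hence

$$
\mathrm{bias}_I:=\mathbb E[\widehat\theta_I\mid\mathcal F_I]-\theta=\sum_k\Delta_k^\top\Big(\xi_k-\frac1N\sum_{i\in I}\widehat w_{ik}x_i\Big)+\frac1N\sum_{i\in I}\sum_k\widehat w_{ik}\big(e^{d_{ik}}-1-d_{ik}\big).
$$

By (5) and (17), the first term is bounded in absolute value by

$$
C\sum_k\omega_ks_k\frac{\sqrt K\,L}{n}\le\frac{C\sqrt K\,s_\star L}{n}.
$$

By (5) and (18), the second term is bounded in absolute value by

$$
C\sum_k\|\widehat w_{\cdot k}\|_{I,2}\,\|d_{\cdot k}\|_{I,4}^2\le C\sum_k\omega_k(\rho_k^2+\bar\rho^2)\le\frac{CKs_\star L}{n}.
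$$

Thus

$$
|\mathrm{bias}_I|\le CKs_\star L/n. \tag{19}
$$

*Step 3: Weights that depend only on the covariates.* On $\mathcal E_I$, let $w^*$ minimize $Q_I$ over $\mathcal W_I$. This array does not depend on any label. By Lemma 3,

$$
cK\le Q_I(w^*)\le(1+n^{-1/4})V. \tag{20}
$$

Let $D$ multiply entry $(i,k)$ by $e^{d_{ik}}$. It is self-adjoint for $\langle\cdot,\cdot\rangle_I$, and the objective in Algorithm 1 equals $\langle w,Dw\rangle_I$. On $\mathcal G_I$, Lemma 4 applies with $\eta=C\varepsilon$ and gives

$$
Q_I(D\widehat w-w^*)\le C\varepsilon^2K,\qquad |\widehat V_I/Q_I(w^*)-1|\le C\varepsilon. \tag{21}
$$

Put $\zeta_i^*=w^*_{i,y_i}/\pi_{i,y_i}$, which has conditional mean zero. We have

$$
\widehat\theta_I-\theta=\frac1N\sum_{i\in I}\zeta_i^*+\mathrm{bias}_I+\mathrm{rem}_I, \tag{22}
$$

where $\mathrm{rem}_I$ is the average of the variables $\widehat\zeta_i-\zeta_i^*$, centered given $\mathcal F_I$. By conditional independence and (21), on $\mathcal G_I$,

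$$
\mathbb E[\mathrm{rem}_I^2\mid\mathcal F_I]\le\frac1{N^2}\sum_{i\in I}\sum_k\pi_{ik}\Big(\frac{\widehat w_{ik}}{\widehat\pi_{ik}}-\frac{w^*_{ik}}{\pi_{ik}}\Big)^2=\frac{Q_I(D\widehat w-w^*)}N\le\frac{C\varepsilon^2K}n. \tag{23}
$$

*Step 4: Parts (i) and (iii).* Let $V^*$ be the average of $Q_I(w^*)$ over the two halves. Condition on all covariates, within $\mathcal E_{I_1}\cap\mathcal E_{I_2}$. The variables $\zeta_1^*,\dots,\zeta_n^*$ are then independent and centered, and their variances sum to $nV^*\ge cnK$. By Lemma 3(ii), their third absolute moments sum to at most $CnK^2$.

The Berry–Esseen theorem shows that the conditional law of $T^*=(nV^*)^{-1/2}\sum_i\zeta_i^*$ is within $C\sqrt{K/n}$ of $N(0,1)$ in Kolmogorov distance.

By (23) and Chebyshev's inequality, $|\mathrm{rem}_I|\le\varepsilon^{2/3}\sqrt{K/n}$ for both halves, except with probability $C\varepsilon^{2/3}+C/n$. Outside an event of this probability, (19)–(22) give

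$$
\bigg|\frac{\sqrt n(\widehat\theta-\theta)}{\sqrt{V^*}}-T^*\bigg|\le C(\delta+\varepsilon^{2/3}),\qquad \bigg|\frac{\widehat V}{V^*}-1\bigg|\le C\varepsilon.
$$

The function $\Phi$ is Lipschitz, and $\sup_z|\Phi((1+t)z)-\Phi(z)|\le C|t|$ for $|t|\le1/2$. Since $1/n\le\sqrt{K/n}\le\varepsilon\le1$, part (i) follows. Part (iii) follows from (19), (20), (22), (23) and Chebyshev's inequality.

*Step 5: Part (ii).* The upper bound and $\widehat V\ge cK$ follow from (20) and (21).

For the remaining bound, let $\widetilde u_k=u_k-u_K$, with $u$ from Lemma 2. Then $\|\widetilde u_k\|_1\le CK\sqrt{s_\Theta}$. For $w\in\mathcal W_I$, the zero-sum and balance constraints give

$$
\langle w,w^\circ\rangle_I=\sum_k\widetilde u_k^\top\frac1N\sum_{i\in I}w_{ik}x_i\ge V-M\sqrt{\frac Ln}\sum_k\omega_k\|\widetilde u_k\|_1\ge V-CK\sqrt{\frac{s_\Theta L}n}.
$$

Now use $Q_I(w^*)\ge2\langle w^*,w^\circ\rangle_I-Q_I(w^\circ)$, together with Lemma 3(i) and (21).

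*Step 6: The asymptotic statement.* Put $m=n/K$, so that $L=\log m+\log(Kp)$. If $m\le(Kp)^4$, then $L\le5\log(Kp)$. Otherwise $s\le p\le m^{1/4}$. In either case,

$$
\frac{sL}{\sqrt m}\le\frac{5s\log(Kp)}{\sqrt m}+\frac{\log m}{m^{1/4}}. \tag{24}
$$

Under (3), $m\to\infty$ and the right side tends to zero. Hence $\delta\to0$ and $\varepsilon\to0$. ∎

**Proof of Theorem 3.** Use the design of Lemma 5. Let $t_1=\min(t_0,\,c_1Ks\log p/n)$, where $c_1$ is chosen so that the inner exponential in that lemma is at most $p^{1/2-\nu}$. Since $K^2s^2\le p^{2\nu}$, the first prior at $t=t_1$ satisfies

$$
\chi^2(\bar P_1,P_0)\le\exp(Cp^{\nu-1/2})-1\longrightarrow0\qquad(p\to\infty). \tag{25}
$$

Let $t_2=c_2\sqrt{K/n}$ with $c_2\le t_0$. The second prior at $t=t_2$ satisfies $\chi^2(\bar P_2,P_0)\le e^{Cc_2^2}-1$.

Take $t=\max(t_1,t_2)\ge cr_n$, and let $\bar P$ be the corresponding mixture. For small $c_2$ and large $p$, the total variation distance between $\bar P$ and $P_0$ is at most $1/2-\alpha$.

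The target equals $1/2$ under $P_0$ and $1/2+t$ under $\bar P$. For any estimator, the two probabilities of an error of at least $t/2$ therefore sum to at least $1/2$. This proves (i).

A valid interval contains $1/2+t$ with $\bar P$-probability at least $1-\alpha$, and hence with $P_0$-probability at least $1/2$. It contains $1/2$ with $P_0$-probability at least $1-\alpha$. It therefore contains both points with $P_0$-probability at least $1/2-\alpha$, which proves (ii). ∎

**Proof of Theorem 4.** Sufficiency in (i) follows from Theorem 2.

For necessity, suppose Gaussian inference is possible but $n\le C'Ks^2\log^2(Kp)$ along a subsequence. Let $t_1$ and $\bar P_1$ be as in (25). Since $n\ge K$ and $\log(Kp)\le2\log p$, we have $t_1\sqrt{n/K}\ge c'>0$ along this subsequence.

Consider the event $F=\{\widetilde\theta\le1/2+t_1\}$. Uniform asymptotic normality gives $\bar P_1(F)\to1/2$. Under $P_0$, the event $F$ occurs whenever $\widetilde V\le C_0K$ and the studentized statistic is at most $c'/\sqrt{C_0}$. Thus

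$$
\liminf P_0(F)\ge\Phi\big(c'/\sqrt{C_0}\big)>1/2,
$$

which contradicts (25).

For (ii), the sample size condition ensures that $\sqrt{K/n}+Ks\log p/n\le1$, so the lower bound follows from Theorem 3(ii). It also ensures $\varepsilon\le c$ and $n\to\infty$. By Theorem 2(iii), for a large constant $C_\alpha$ the interval

$$
\widehat\theta\pm C_\alpha\big(\sqrt{K/n}+KsL/n\big)
$$

has coverage at least $1-\alpha$ throughout $\mathcal P(s)$ once $p$ is large. Dividing (24) by $\sqrt m$ and using $K\le p$ shows that its length is at most a constant multiple of $\sqrt{K/n}+Ks\log p/n$. ∎
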